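# The Price of a Well-Conditioned Landscape in Noise-Contrastive Estimation

Claude

*Autonomous unpublished manuscript*

## Abstract

Noise-contrastive estimation (NCE) is hard to optimize when the noise is far from the data. Liu, Rosenfeld, Ravikumar and Risteski showed that an exponential loss, eNCE, is well conditioned on exponential families, so that normalized gradient descent (NGD) minimizes it in polynomially many steps. We ask how many samples this repair costs, and whether another loss would be cheaper.

Let $N$ be the sample size set by the asymptotic variance of logistic NCE. Up to factors polynomial in the problem parameters, we prove that the best convex proper loss that NGD minimizes in $K$ steps needs
$$N+N^2/K^2$$
samples in the worst case. The lower bound holds on a seven-point family, even for a loss tuned to the instance. The upper bound is attained by adding $1/K$ times the exponential loss to the logistic loss. We also show that eNCE is essentially the only fixed loss that is always well conditioned and never costs more than $N^2$ samples.

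## 1 Introduction

Noise-contrastive estimation fits an unnormalized model by classifying samples of the data distribution $P_*$ against samples of a noise distribution $Q$ (Gutmann and Hyvärinen, 2012). It performs poorly when the two distributions barely overlap (Rhodes et al., 2020). Liu et al. (2022) traced one cause to the population landscape, which becomes exponentially flat. Normalizing the gradient removes the effect of flatness and leaves a running time governed by the condition number of the Hessian. They controlled this number by replacing the logistic loss with an exponential loss.

Changing the loss also changes the estimator. The logistic loss has the smallest asymptotic variance (Uehara et al., 2018), so some efficiency must be lost. This does not say how much. There are infinitely many consistent losses, and one might hope that a smoothly clipped or reweighted loss would have the landscape of eNCE at nearly the sample size of NCE. We therefore ask: *what is the smallest statistical price at which a contrastive loss can be made well conditioned?*

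The answer is that polynomial conditioning squares the sample size in the worst case. More generally, a budget of $N^\beta$ steps of NGD, with $0\le\beta\le1/2$, costs $N^{2-2\beta}$ samples. Both the upper and the lower bound are finite-sample statements. In the regime of interest $N$ is exponential in the distance between $P_*$ and $Q$, so the price is itself exponential.

### 1.1 Related Work

The losses we consider are the convex members of the family of Pihlaja et al. (2010). Criteria for their convexity appear in Reid and Williamson (2010) and Ryu et al. (2025). The latter paper also proves finite-sample upper bounds for bounded exponential families. Lee et al. (2023) and Chehab et al. (2023) show that the variance of logistic NCE can be exponentially large. We take that variance as the unit in which to price other losses.

The closest precedent for a square is the case in which only the normalizing constant is unknown. There NCE and eNCE become the optimal and the geometric bridge of Meng and Wong (1996), and the variance of the geometric bridge is governed by the inverse square of the Bhattacharyya coefficient. In the same setting, Okada (2026) singles out the exponent $1/2$ among power weights by a worst-case criterion, and Micaletto (2026) gives finite-sample bounds for the logistic loss. With a single parameter there is no conditioning to trade against.

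Yu et al. (2026) obtain a polynomial NGD rate by giving the noise a sufficiently large weight in the logistic loss. Their upper bound on the gradient variance grows with this weight. Our lower bound covers their objective at every weight. We are not aware of an earlier lower bound relating conditioning to sample size over all convex proper losses, or of a characterization of eNCE by these two properties.

## 2 Preliminaries

**Exponential family.** Densities and integrals are taken with respect to a base measure. As in Liu et al., the log partition function is treated as a parameter. Thus $p_\tau=\exp(\tau^\top T)$, where $\tau=(\theta,\alpha)\in\mathbb R^D$ and $T=(\tilde T,-1)$. The normalized densities $p_*$ and $q$ have parameters $\tau_*$ and $\tau_q$. We write $\mathbb E_\theta$ for expectation under the normalized distribution with parameter $\theta$, and
$$u_\tau:=\log(p_\tau/q)=(\tau-\tau_q)^\top T,\qquad u_*:=u_{\tau_*}.$$

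**Assumption 2.1 (Problem of size $S$).** We have $S\ge2$, $D\le S$ and $\|\tau_*-\tau_q\|\le S$. On some convex set $\Theta$ containing the closed unit balls around $\theta_*$ and $\theta_q$,
$$S^{-1}I\preceq \mathbb E_\theta[TT^\top]\preceq SI .$$

This is the Fisher matrix assumption of Liu et al., with the constants merged and the room around the two parameters made explicit. The statistics need not be bounded.

Let $\mathrm{BC}:=\int\sqrt{p_*q}$ be the Bhattacharyya coefficient. The distribution $P_{1/2}$ with density $\sqrt{p_*q}/\mathrm{BC}$ has parameter $(\theta_*+\theta_q)/2$. The letters $c,C$ and the symbols $O,\asymp$ refer to positive absolute constants.

**Contrastive losses.**

**Definition 2.1 (Admissible loss).** An admissible loss is a pair $\ell=(\ell_+,\ell_-)$ of convex $C^2$ functions on $\mathbb R$ such that
$$\ell_-'(u)=w(u)>0,\qquad \ell_+'(u)=-e^{-u}w(u).$$
Its *kernel* is $k(u):=e^{-u/2}w(u)$, and its population objective is
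$$L(\tau):=\tfrac12\mathbb E_{P_*}\ell_+(u_\tau)+\tfrac12\mathbb E_Q\ell_-(u_\tau).$$

The relation between the two derivatives is the usual properness condition, which makes the true log ratio optimal. Logistic NCE has $k(u)=1/(2\cosh(u/2))$. The eNCE loss is $\ell_\pm(u)=e^{\mp u/2}$ and has $k=1/2$. We use the subscripts $\mathrm{NCE}$ and $\exp$ for these two losses.

Convexity is equivalent to $0\le w'\le w$. Consequently,
$$\log|\ell_\pm'|\text{ is 1-Lipschitz},\qquad \log k\text{ is }\tfrac12\text{-Lipschitz}. \tag{2.1}$$
Let $m$ be the measure with density
$$\tfrac12\sqrt{p_*q}\,k(u_*)=\tfrac12p_*|\ell_+'(u_*)|=\tfrac12q\,|\ell_-'(u_*)|.$$
With $z=\Delta^\top T$, differentiation gives
$$\nabla L(\tau_*+\Delta)=\int\phi(u_*,z)\,T\,dm,\qquad \phi(u,z):=\frac{w(u+z)}{w(u)}(1-e^{-z}). \tag{2.2}$$
On a finite sample space this holds for all $\Delta$. In general it holds for $\|\Delta\|<S^{-2}$, by Lemma 2.1(i) below and the bound $m\le\frac12w(0)(P_*+Q)$. The ratio $w(u+z)/w(u)$ lies between $1$ and $e^z$, so
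$$1-e^{-z}\le\phi(u,z)\le e^z-1. \tag{2.3}$$
The Hessian at the optimum is therefore $H=\int TT^\top dm$. We denote its condition number by $\kappa$.

NGD with step size $\eta$ on a function $F$ is the iteration $\tau_{t+1}=\tau_t-\eta\nabla F(\tau_t)/\|\nabla F(\tau_t)\|$, stopped if the gradient vanishes.

**Sample size.** Let $\hat L_n$ be the empirical objective formed from $n$ independent draws from each of $P_*$ and $Q$. We say that a loss *fails at $n$* if, with probability at least $0.9$, $\hat L_n$ has no minimizer within distance $1$ of $\tau_*$.

Put $\Sigma:=\int(p_*+q)\,k(u_*)^2\,TT^\top$. Since $\int T\,dm=-He_D$, the covariance of $\sqrt n\,\nabla\hat L_n(\tau_*)$ is $\frac14\Sigma-2He_De_D^\top H$. The trace of the usual sandwich covariance is thus
$$\mathrm{MSE}(\ell):=\tfrac14\operatorname{tr}(H^{-1}\Sigma H^{-1})-2, \tag{2.4}$$
which may be infinite. For the logistic loss, $\Sigma=2H$. Our unit of sample size is
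$$N:=1/\sigma_{\min}(H_{\rm NCE}),$$
so that $N/2\le\mathrm{MSE}(\ell_{\rm NCE})+2\le DN/2$.

**Lemma 2.1.** On a problem of size $S$:

1. $\mathbb E_\theta\exp(\|T\|/S^2)\le6$ for every $\theta$ on the segment from $\theta_q$ to $\theta_*$.
2. $\frac{\mathrm{BC}}{4S}I\preceq H_{\exp}\preceq\frac{S\,\mathrm{BC}}4I$, and $H_{\rm NCE}\preceq H_{\exp}$.
3. $\frac4{S\,\mathrm{BC}}\le N\le\frac{4S^3}{\mathrm{BC}^2}$, and $\mathrm{BC}\ge e^{-S^2}$.

We refer to these parts as (i)–(iii). The Hessian estimates are essentially those of Liu et al. A proof is in Appendix A.

## 3 Overview of results

**Conditioning costs samples:** Theorem 4.1 gives problems on which every admissible loss has one of two defects. Either it needs about $N^2/K^2$ samples, or its condition number and its NGD running time are both at least of order $K$. The same problems show that logistic NCE can be exponentially ill conditioned under Assumption 2.1, a point left open by Liu et al.

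**Adding the two losses is optimal:** Theorem 5.1 shows that $L_{\rm NCE}+L_{\exp}/K$ matches this bound, up to polynomial factors in $S$. With $N+N^2/K^2$ samples, $K$ steps of NGD on the *empirical* objective recover the parameter.

**eNCE is essentially unique:** Theorem 6.1 characterizes the fixed losses that always have polynomial condition number and at most quadratic sample cost. Their kernels are exactly those that are constant up to polynomial factors in the log ratio. Theorem 6.2 shows that a conditioning guarantee also has a cost on easy problems. For Gaussian means at distance $R$, it raises the asymptotic error from $e^{R^2/8}$ to at least $e^{R^2/4}$, up to polynomial factors.

## 4 A lower bound for every convex proper loss

**Theorem 4.1 (Samples or steps).** Let $R$ exceed an absolute constant, and let $R^2\le K\le e^{R/2}/R^2$. There is a one-parameter family on seven points, with $|\tilde T|\le1$ and $\theta_*-\theta_q=R$, that forms a problem of size $O(R^2)$ with
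$$N\asymp R^2Ke^{R/2}.$$
On this problem every admissible loss fails at all $n\le cN/R^2$. In addition, every admissible loss has at least one of the following properties.

**(a)** It fails at all $n\le c\,N^2/(R^4K^2)$.

**(b)** Its condition number is at least $cK$. Moreover, fix any step size $\eta\in(0,1]$ and run NGD on the population objective from $\tau_*+(2,-y_0)$, with $y_0$ uniform on $[0,1]$. With probability at least $0.9$, NGD needs at least $cK$ steps to come within distance $1$ of $\tau_*$.

The loss may be chosen with full knowledge of the problem. Since $R\asymp\log N$, the powers of $R$ are logarithmic in $N$.

**Setup: a seven-point family.** We give a slightly more general construction, which is used again in Section 6. Take $R$ large, $R_+,R_-\in[R/2,R]$, $u_0\in[-R,R]$, and $\pi_0,\pi_1\ge0$ satisfying
$$\begin{gathered}\pi_0e^{|u_0|/2}\le10^{-3},\qquad \pi_1\le10^{-3},\\ \pi_0e^{(s-1/2)u_0}\le\max\{e^{-(1-s)R_+},e^{-sR_-}\}\quad\text{for all }s\in\mathbb R.\end{gathered} \tag{4.1}$$
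Each of the seven points has a label $u$, and its probabilities satisfy $p_*=e^uq$.

| Points | Labels $u$ | Mass of each point |
|---|---|---|
| pin | $u_0$ | $\sqrt{p_*q}=\pi_0$ |
| bridge | $1,\ -1$ | $\sqrt{p_*q}=\pi_1$ |
| right bulk | $R_+,\ R_+-1$ | $p_*=b_+$ |
| left bulk | $-R_-,\ 1-R_-$ | $q=b_-$ |

The two normalization conditions are
$$2b_\pm+(1+e)e^{-R_\mp}b_\mp=1-\pi_0e^{\pm u_0/2}-2\pi_1\cosh(1/2).$$
For large $R$ they have a unique solution, with $b_\pm\in[0.498,0.5]$. We take $Q$ as the base measure and $x:=u/R$ as the sufficient statistic. Then $T=(x,-1)$, $\tau_q=(0,0)$, $\tau_*=(R,0)$ and $u_*=u$.

The idea is as follows. When $u_0=0$, the pin carries no information about $\theta$. The bridge does, but it will be $K$ times lighter, and a convex loss must give neighboring log ratios comparable weights. To gain curvature in $\theta$, the loss therefore has to put weight on the bulk. Until a bulk sample appears on the wrong side, however, all bulk samples push $\theta$ in the same direction.

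### 4.1 Properties of the family

Let $m_0,m_1,m_2$ be the $m$-masses of the pin, the bridge and the whole bulk. By (2.1),
$$m_0=\tfrac12\pi_0k(u_0),\qquad m_1\le\sqrt e\,\pi_1k(0),\qquad m_2\asymp e^{-R_+/2}k(R_+)+e^{-R_-/2}k(-R_-). \tag{4.2}$$

**Lemma 4.1.** The problem has size $O(R^2)$, and every admissible loss satisfies
$$\kappa\ge\frac{m_0}{2(m_1+m_2)}.$$
Also $N\le CR^2/\pi_1$. If $u_0=0$, $R_\pm=R$ and $\pi_1\ge R^2e^{-R}$, then $N\asymp R^2/\pi_1$.

*Proof.* Take $\Theta=[-1,R+1]$ and write $\theta=sR$. The distribution with parameter $\theta$ is proportional to $p_*^sq^{1-s}$. The pin and the points $R_+$ and $-R_-$ have weights
$$\pi_0e^{(s-1/2)u_0},\qquad b_+e^{-(1-s)R_+},\qquad b_-e^{-sR_-}.$$
By (4.1), the pin has probability at most $1/1.498<0.7$. Hence one of the three pairs has probability at least $0.1$. Within that pair, the values of $x$ differ by at least $1/R$, and the probabilities differ by a factor of at most $e^3$. Thus $\operatorname{Var}_\theta(x)\ge c/R^2$. The matrix $\mathbb E_\theta TT^\top$ has determinant $\operatorname{Var}_\theta(x)$ and trace at most $2$, which proves the size bound.

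The pin gives $\sigma_{\max}(H)\ge m_0$. A unit vector $v$ orthogonal to the value of $T$ at the pin has $v^\top Hv\le2(m_1+m_2)$. This proves the bound on $\kappa$.

The bridge alone gives $H_{\rm NCE}\succeq c\pi_1\operatorname{diag}(R^{-2},1)$. When $u_0=0$ and $R_\pm=R$, the first diagonal entry of $H_{\rm NCE}$ is $O(\pi_1/R^2+e^{-R})$. The claims about $N$ follow. ∎

### 4.2 Lower bounds on samples and on steps

**Lemma 4.2 (A heavy bulk biases the estimator).** Let $u_0=0$, $R_\pm=R$ and $n\le e^R/200$. If $m_2\ge m_1$, or if $n\pi_1\le1/200$, then the loss fails at $n$.

*Proof.* We show that, with probability at least $0.9$, $\partial_\theta\hat L_n<0$ throughout the closed unit ball around $\tau_*$. On this ball $|u_\tau-u_*|\le2$. A data sample at $x$ contributes $x\ell_+'(u_\tau)/(2n)$ to the derivative, and a noise sample contributes $x\ell_-'(u_\tau)/(2n)$. Samples at the pin contribute zero.

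The probability that some data sample lies in the left bulk, or some noise sample in the right bulk, is at most $4ne^{-R}\le0.02$. By Markov's inequality, except with probability $0.016$, at least half the data lie in the right bulk and at least half the noise in the left bulk. Outside these exceptional events every bulk contribution is negative. By (2.1) and (4.2), their sum is at most
$$-\frac{e^{-3}}8\,e^{-R/2}\bigl(k(R)+k(-R)\bigr)\le-cm_2 .$$

If $n\pi_1\le1/200$, then with probability at least $0.975$ no sample lies on the bridge, and we are done.

Suppose instead that $m_2\ge m_1$. Let $Y$ be the sum of $|\ell_\pm'(u_*)|/(2n)$ over the bridge samples, with $\ell_+$ for data and $\ell_-$ for noise. Then $\mathbb EY=2m_1$, so $Y\le100m_1$ with probability at least $0.98$. Uniformly on the ball, the bridge contributes at most $e^2Y/R\le100e^2m_2/R$. For large $R$ this is less than $cm_2$. ∎

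The proof is unchanged if the numbers of data and noise samples differ, provided that each is at most $n$.

**Lemma 4.3 (A heavy pin slows down NGD).** Let $u_0=0$, $K\ge R^2$ and $m_1+m_2\le7m_0/K$. Then the statement about NGD in Theorem 4.1(b) holds.

The iterates oscillate in the normalization coordinate while $\theta$ moves by $O(1/K)$ per step. One must rule out an iterate that lands on the floor of this valley and then takes a long step along it. We do so in Appendix B.

*Proof of Theorem 4.1.* Take
$$u_0=0,\qquad R_\pm=R,\qquad \pi_0=e^{-R/2},\qquad \pi_1=\pi_0/K.$$
Condition (4.1) holds, and Lemma 4.1 gives the size and the value of $N$. In particular $1/\pi_1\asymp N/R^2$ and $e^R\asymp N^2/(R^4K^2)$. Since $1/\pi_1\le e^R$, Lemma 4.2 shows that every loss fails at all $n\le1/(200\pi_1)$.

If $m_2\ge m_1$, Lemma 4.2 gives (a). Otherwise (4.2) gives
$$m_1+m_2\le4\sqrt e\,m_0/K\le7m_0/K,$$
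and Lemmas 4.1 and 4.3 give (b). ∎

For the logistic loss, $m_2\asymp e^{-R}$ and $m_1\asymp\pi_1\ge R^2e^{-R}$, so it falls under (b). At the largest allowed $K$, its condition number is at least $ce^{R/2}/R^2\asymp1/(R^2\,\mathrm{BC})$. The upper bound of order $1/\mathrm{BC}$ in Liu et al. is therefore sharp up to polynomial factors.

**Corollary 4.1.** Fix $\beta\in[0,1/2)$. There is a sequence of problems with $N\to\infty$ and $S=O(\log^2N)$ on which every admissible loss with $\kappa\le\operatorname{poly}(S)N^\beta$ fails at all $n\le N^{2-2\beta-o(1)}$. The same holds for every loss on which NGD, with some step size at most $1$, reaches accuracy $1$ in $\operatorname{poly}(S)N^\beta$ steps from all starting points within distance $3$ of $\tau_*$.

*Proof.* Take $K=\exp\bigl(\sqrt R+\beta R/(2-2\beta)\bigr)$. Then $K/N^\beta$ grows faster than every power of $R$, which excludes (b). Also $e^R=N^{2-2\beta-o(1)}$. ∎

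## 5 Matching the lower bound by adding the two losses

For $K\ge1$, define the admissible objective
$$L_K:=L_{\rm NCE}+\frac1KL_{\exp}.$$

**Theorem 5.1.** There is a universal polynomial $\Pi=\Pi(S)$ with the following property. On every problem of size $S$, the objective $L_K$ has $\kappa\le2KS^2$. Let $\delta\in(0,1]$ and
$$n\ge\frac{\Pi}{\delta^2}\Bigl(N+\frac{N^2}{K^2}\Bigr).$$
With probability at least $0.9$, both of the following hold for the empirical objective.

1. It has a minimizer, and all its minimizers are within $\delta$ of $\tau_*$.
2. From any $\tau_0$, run NGD with step size $\delta/\sqrt{\Pi K}$ for $\lceil\Pi K\|\tau_0-\tau_*\|^2/\delta^2\rceil$ steps. The iterate with the smallest objective value is within $\delta$ of $\tau_*$.

Statement 2 also holds for the population objective whenever that objective is finite everywhere. Statement 1 holds for logistic NCE when $n\ge\Pi N/\delta^2$.

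The last sentence, together with Theorem 4.1, shows that on the seven-point problems $N$ is the actual sample complexity of logistic NCE, up to logarithmic factors.

Both conclusions come from one property of the level sets. Say that $F$ *isolates $\tau_*$ at scales $(\eta,\delta)$* if $F(\tau)<F(\tau')$ whenever $\|\tau-\tau_*\|\le\eta$ and $\|\tau'-\tau_*\|\ge\delta$. The next lemma is the standard analysis of NGD (Nesterov, 2004; Hazan et al., 2015), also used by Liu et al.

**Lemma 5.1.** Suppose a differentiable convex function $F$ isolates $\tau_*$ at scales $(\eta,\delta)$. Then $F$ has a minimizer, and all its minimizers are within $\delta$ of $\tau_*$. So is the best iterate of NGD with step size $\eta$ after $\lceil\|\tau_0-\tau_*\|^2/\eta^2\rceil$ steps.

*Proof.* The claim about minimizers follows by compactness. Let $F_\eta$ be the maximum of $F$ on the $\eta$-ball around $\tau_*$. Suppose $F(\tau_t)>F_\eta$, and let $g$ be the normalized gradient at $\tau_t$. Convexity gives $g^\top(\tau_*+\eta g-\tau_t)<0$, so
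$$\|\tau_{t+1}-\tau_*\|^2<\|\tau_t-\tau_*\|^2-\eta^2 .$$
Hence some iterate has value at most $F_\eta$. Every point with such a value is within $\delta$ of $\tau_*$. ∎

The main ingredient is the following proposition, which is also used in Section 6.

**Proposition 5.1.** Fix $A\ge1$. Consider an admissible loss with $k(u)\le A(2+|u|)^A$, and a problem of size $S$ on which $\mu:=\sigma_{\min}(H)\ge\exp(-AS^A)$. Put
$$V:=\frac{1+\operatorname{tr}(H^{-1}\Sigma)}{\mu}.$$
There is a polynomial $\Pi_A(S)$, depending only on $A$, such that the following holds. For $\delta\in(0,1]$ and $n\ge\Pi_AV/\delta^2$, with probability at least $0.9$, the function $\hat L_n$ isolates $\tau_*$ at scales
$$\bigl(\delta/\sqrt{\Pi_A\kappa},\ \delta\bigr).$$
So does $L$, if it is finite everywhere.

We first deduce the theorem.

*Proof of Theorem 5.1.* The kernel of $L_K$ is $k=k_{\rm NCE}+1/(2K)\le1$. By Lemma 2.1(ii), $H_{\exp}/K\preceq H\preceq2H_{\exp}$, so $\kappa\le2KS^2$. Since $H\succeq H_{\rm NCE}$, we have $\mu\ge1/N$. By Lemma 2.1(iii), Proposition 5.1 applies with an absolute constant $A$.

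Using $k^2\le2k_{\rm NCE}^2+1/(2K^2)$ and $\Sigma_{\rm NCE}=2H_{\rm NCE}$, we obtain
$$\Sigma\preceq4H+\frac S{K^2}I,\qquad\text{and hence}\qquad V\le(1+4D)N+\frac{DS\,N^2}{K^2}.$$
Isolation is preserved when $\eta$ is decreased, so Lemma 5.1 gives both statements. For logistic NCE, the same calculation gives $V\le(1+2D)N$. ∎

The proof of Proposition 5.1 works in the norm of the Hessian, as in Bach (2010). It uses convexity to pass from pointwise estimates to the minimizer, in the spirit of Hjort and Pollard (1993). Here $2D+1$ gradients suffice.

**Lemma 5.2.** Let $F$ be convex and differentiable on $\mathbb R^D$, and let $\rho>0$. Suppose that
$$\|\nabla F(v)-v\|\le\frac\rho{2\sqrt D}\qquad\text{for all }v\in\{0,\pm\rho e_1,\dots,\pm\rho e_D\}.$$
Then $F(y)<F(y')$ whenever $\|y\|\le\rho/\sqrt D$ and $\|y'\|\ge8\sqrt D\rho$.

*Proof.* For $v=\pm\rho e_i$, convexity gives
$$-\tfrac12\rho^2\le\nabla F(0)^\top v\le F(v)-F(0)\le\nabla F(v)^\top v\le\tfrac32\rho^2.$$
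The point $y$ lies in the convex hull of these $v$, so $F(y)\le F(0)+\frac32\rho^2$. Now choose $v$ with $v^\top y'\ge\rho\|y'\|/\sqrt D$. Then
$$F(y')\ge F(v)+\nabla F(v)^\top(y'-v)\ge F(0)-2\rho^2+\frac{\rho\|y'\|}{2\sqrt D}\ge F(0)+2\rho^2.\qquad∎$$

*Proof of Proposition 5.1.* We first choose $B\ge8S^2$, bounded by a polynomial in $S$ depending only on $A$, such that
$$\int_{\|T\|>B}(p_*+q)\,(1+k(u_*))^2\,\|T\|^3e^{2\|T\|/B}\le\mu. \tag{5.1}$$
To see that this is possible, note that $|u_*|\le S\|T\|$. The integrand is therefore at most $\operatorname{poly}(S)(p_*+q)e^{\|T\|/(2S^2)}$. By Lemma 2.1(i), the integral is at most $\operatorname{poly}(S)e^{-B/(2S^2)}$.

Put $r:=\delta/(8\sqrt DB)$ and $\rho:=r\sqrt\mu$. We verify the hypothesis of Lemma 5.2 for $F(v)=\hat L_n(\tau_*+H^{-1/2}v)$. Fix one of the test points $v$, and let $\Delta=H^{-1/2}v$ and $z=\Delta^\top T$. Then $\|\Delta\|\le r$ and $\int z^2dm\le\rho^2$. On $\{\|T\|\le B\}$ we have $|z|\le rB\le1$.

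*The mean.* By (2.3), $|\phi(u_*,z)-z|\le\frac12z^2e^{|z|}$. For a unit vector $\omega$, let $f=\omega^\top H^{-1/2}T$. Then $\int f^2dm=1$ and $|f|\le\|T\|/\sqrt\mu$. We use Cauchy–Schwarz on $\{\|T\|\le B\}$ and (5.1) on its complement:
$$\bigl|\omega^\top\bigl(H^{-1/2}\nabla L(\tau_*+\Delta)-v\bigr)\bigr|\le\frac12\int z^2e^{|z|}|f|\,dm\le\frac e2rB\rho+\frac12r\rho\le\frac\rho{4\sqrt D}. \tag{5.2}$$

*The variance.* By (2.1), $\ell_\pm'(u_*+z)^2\le e^{2|z|}e^{\mp u_*}k(u_*)^2$. Splitting the integral in the same way gives
$$\mathbb E\bigl\|H^{-1/2}(\nabla\hat L_n-\nabla L)(\tau_*+\Delta)\bigr\|^2\le\frac1{4n}\int(p_*+q)k(u_*)^2e^{2|z|}\,T^\top H^{-1}T\le\frac{2\mu V}n.$$
By Chebyshev's inequality, the probability that this deviation exceeds $\rho/(4\sqrt D)$ at any of the $2D+1$ test points is at most $96D^2V/(nr^2)$. This is at most $0.1$ for a suitable $\Pi_A$.

Outside that event Lemma 5.2 applies. In the original coordinates it gives isolation at scales $(r/\sqrt{D\kappa},\,8\sqrt Dr)$. The first scale equals $\delta/(8DB\sqrt\kappa)$, and the second is at most $\delta$. For the population objective, (5.2) alone suffices. ∎

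## 6 Characterizing eNCE

We now fix one loss and ask for guarantees on all problems. In this section, polynomials may depend on the loss.

**Definition 6.1.** An admissible loss is *polynomially conditioned* if $\kappa\le\operatorname{poly}(S)$ on every problem of size $S$. It has *quadratic cost* if, on every such problem and for all $n\ge\operatorname{poly}(S)N^2$, the function $\hat L_n$ has a minimizer within distance $1$ of $\tau_*$ with probability at least $0.9$.

By Corollary 4.1, no polynomially conditioned loss achieves an exponent below $2$. The next theorem identifies those that achieve $2$.

**Theorem 6.1 (Uniqueness of the exponential loss).** An admissible loss is polynomially conditioned and has quadratic cost if and only if, for some $A\ge1$,
$$\frac1{A(2+|u|)^A}\le k(u)\le A(2+|u|)^A\qquad\text{for all }u\in\mathbb R. \tag{6.1}$$

*Proof.* **Sufficiency.** Recall that $H=\frac12\mathrm{BC}\cdot\mathbb E_{P_{1/2}}[k(u_*)TT^\top]$. By Lemma 2.1(i), there is $B=\operatorname{poly}(S)$ with
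$$\mathbb E_{P_{1/2}}\bigl[TT^\top\mathbf 1_{\|T\|\le B}\bigr]\succeq I/(2S).$$
On this event $|u_*|\le SB$, so the lower bound in (6.1) gives $H\succeq\mathrm{BC}\cdot I/\operatorname{poly}(S)$. The upper bound in (6.1) and Lemma 2.1(i) give $H\preceq\operatorname{poly}(S)\,\mathrm{BC}\cdot I$ and $\Sigma\preceq\operatorname{poly}(S)I$. With Lemma 2.1(iii), we get
$$\kappa\le\operatorname{poly}(S),\qquad V\le\frac{\operatorname{poly}(S)}{\mathrm{BC}^2}\le\operatorname{poly}(S)N^2. \tag{6.2}$$
Proposition 5.1 and Lemma 5.1 now give quadratic cost.

**Necessity of the upper bound.** Rescale the loss so that $k(0)=1$. For large $R$, let $M=\max\{k(R),k(-R)\}$, which is at most $e^{R/2}$ by (2.1). Use the seven-point family with
$$R_\pm=R,\qquad u_0=0,\qquad\pi_0=0,\qquad\pi_1=c_1Me^{-R/2}.$$
For a small absolute constant $c_1$, condition (4.1) holds and (4.2) gives $m_1\le m_2$. By Lemma 4.2, the loss fails at $n=\lfloor e^R/200\rfloor$. By Lemma 4.1, $N\le CR^2e^{R/2}/M$. Quadratic cost therefore requires $e^R\le\operatorname{poly}(R)\,e^R/M^2$, so $M\le\operatorname{poly}(R)$.

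**Necessity of the lower bound.** Let $r$ be large, and suppose $k(-r)=e^{-J}$ with $J>0$. By (2.1), $J\le r/2$. Take
$$R_-=r,\qquad R=R_+=r+2J,\qquad u_0=0,\qquad\pi_1=0,\qquad\pi_0=e^{-(r+J)/2}.$$
Condition (4.1) holds because, for all $s$,
$$\min\{(1-s)R_+,\,sR_-\}\le\frac{R_+R_-}{R_++R_-}\le\frac{R_++R_-}4=\frac{r+J}2.$$
By (4.2) and the upper bound just proved,
$$m_2\le Ce^{-r/2-J}(k(R_+)+1)\le\operatorname{poly}(r)\,e^{-r/2-J}.$$
Lemma 4.1 gives $\kappa\ge e^{J/2}/\operatorname{poly}(r)$. Polynomial conditioning forces $e^J\le\operatorname{poly}(r)$. Exchanging $R_+$ and $R_-$ gives the same bound for $1/k(r)$. Bounded values of $u$ are covered by (2.1). ∎

For example, the power losses $w(u)=e^{su}$ with $s\in[0,1]$ all have $\kappa\le S^2$, since their Hessians are multiples of $\mathbb E_\theta TT^\top$ for some $\theta\in\Theta$. Only $s=1/2$ has quadratic cost.

A fixed loss with a conditioning guarantee also pays outside the seven-point family. The next result applies on every problem when $k$ is even. This includes all losses that depend only on the classification margin.

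**Theorem 6.2 (The price on each problem).** Let $\ell$ be polynomially conditioned, and consider a problem of size $S$. Suppose that $k$ is even, or that the law of $u_*$ under $P_{1/2}$ is symmetric about zero. Then
$$\mathrm{MSE}(\ell)+2\ge\frac1{\operatorname{poly}(S)\,\mathrm{BC}^2}.$$
On every problem, eNCE satisfies $\mathrm{MSE}(\ell_{\exp})\le\operatorname{poly}(S)/\mathrm{BC}^2$.

*Proof.* The bound for eNCE follows from (2.4), Lemma 2.1(ii) and $\Sigma_{\exp}\preceq SI/2$.

For the lower bound, apply Lemma 4.1 with $R_\pm=R$, $\pi_1=0$, $\pi_0=10^{-3}e^{-R/2}$ and any $u_0\in[-R,R]$. Condition (4.1) holds, since the maximum in it equals $e^{-R/2+|s-1/2|R}$. Polynomial conditioning and (4.2) give $k(u_0)\le\operatorname{poly}(R)(k(R)+k(-R))$. Hence, for some $A$,
$$\bar k(t):=\max_{|u|\le t}k(u)\le A(2+t)^A\bigl(k(t)+k(-t)\bigr)\qquad\text{for all }t\ge0. \tag{6.3}$$

Return to the given problem and let $\nu=(P_*+Q)/2$. The density of $\nu$ with respect to $P_{1/2}$ is $\mathrm{BC}\cosh(u_*/2)$. Both this density and $\bar k(|u_*|)$ are nondecreasing in $|u_*|$, so Chebyshev's association inequality gives
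$$\mathbb E_{P_{1/2}}k(u_*)\le\mathbb E_{P_{1/2}}\bar k(|u_*|)\le\mathbb E_\nu\bar k(|u_*|).$$
Either symmetry hypothesis implies $\mathbb E_\nu k(-u_*)^2=\mathbb E_\nu k(u_*)^2$. By (6.3), Cauchy–Schwarz and Lemma 2.1(i),
$$\bigl(\mathbb E_{P_{1/2}}k(u_*)\bigr)^2\le\operatorname{poly}(S)\,\mathbb E_\nu k(u_*)^2 .$$
Finally, $\sigma_{\max}(H)\le\kappa H_{DD}$, so (2.4) yields
$$\mathrm{MSE}(\ell)+2\ge\frac{\Sigma_{DD}}{4\kappa^2H_{DD}^2}=\frac{2\,\mathbb E_\nu k(u_*)^2}{\kappa^2\,\mathrm{BC}^2\,(\mathbb E_{P_{1/2}}k(u_*))^2}\ge\frac1{\operatorname{poly}(S)\,\mathrm{BC}^2}.\qquad∎$$

### 6.1 Example: 1d Gaussian mean estimation

**Corollary 6.1.** Let $Q=\mathcal N(0,1)$ and $P_*=\mathcal N(R,1)$, with $R$ large. Logistic NCE has $\mathrm{MSE}=O(R^5e^{R^2/8})$. Every polynomially conditioned loss has $\mathrm{MSE}\ge e^{R^2/4}/\operatorname{poly}(R)$.

*Proof.* For $\theta\in[-1,R+1]$, the matrix $\mathbb E_\theta TT^\top$ has determinant $1$ and trace $O(R^2)$, so the problem has size $O(R^2)$. We have $\mathrm{BC}=e^{-R^2/8}$, and $u_*=R(x-R/2)$ is symmetric under $P_{1/2}=\mathcal N(R/2,1)$. Theorem 6.2 gives the second claim.

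On the interval $|x-R/2|\le1/R$, we have $p_*q/(p_*+q)\ge ce^{-R^2/8}$ for the Lebesgue densities. The integral of $TT^\top$ over this interval has determinant of order $R^{-4}$ and trace of order $R$. Hence $N=O(R^5e^{R^2/8})$. ∎

Theorem 6.2 and this corollary concern asymptotic variance. Unlike Theorem 4.1, they make no claim about the sample size needed for a fixed accuracy.

## 7 Conclusion and Discussions

The logistic and exponential losses lie at the two ends of one trade-off. For convex proper losses, a budget of $K$ steps of NGD costs $N+N^2/K^2$ samples in the worst case, and a weighted sum of the two losses attains this bound. At the well-conditioned end, the exponential loss of Liu et al. is the only optimal fixed choice, up to polynomial factors in its kernel.

The lower bound concerns the Euclidean condition number and NGD with a constant step size. It does not restrict affine-invariant optimizers, which leave the estimator unchanged. When samples are the scarcer resource, our results favor handling poor conditioning in the optimizer. We also charge equally for data and noise samples. It remains open to find the trade-off when noise samples are much cheaper, or when the loss may depend on a sample through more than its log ratio.

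## Appendix

### A Proof of Lemma 2.1

(i) By convexity, $\Theta$ contains the unit ball around each $\theta$ on the segment. The gradient of the log partition function is $\mathbb E_\theta\tilde T$, which has norm at most $\sqrt S$ on $\Theta$. Hence $\mathbb E_\theta e^{tT_i}\le e^{|t|\sqrt S}$ for $|t|\le1$. This also holds for $T_D=-1$. Thus $\mathbb E_\theta e^{|T_i|/\sqrt S}\le2e$ for every $i$. By convexity of the exponential,
$$\mathbb E_\theta\exp\Bigl(\frac{\|T\|_1}{D\sqrt S}\Bigr)\le\frac1D\sum_i\mathbb E_\theta e^{|T_i|/\sqrt S}\le6 .$$
Now use $D\sqrt S\le S^2$.

(ii) We have $H_{\exp}=\frac14\mathrm{BC}\cdot\mathbb E_{P_{1/2}}TT^\top$ and $k_{\rm NCE}\le1/2=k_{\exp}$.

(iii) The lower bound on $N$ follows from (ii). For a unit vector $v$ and $f=v^\top T$, Cauchy–Schwarz gives
$$\frac{\mathrm{BC}^2}{S^2}\le\Bigl(\int\sqrt{p_*q}\,f^2\Bigr)^2\le\int\frac{p_*q}{p_*+q}f^2\int(p_*+q)f^2\le4S\,v^\top H_{\rm NCE}v.$$
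This is the upper bound on $N$. By Jensen's inequality,
$$\mathrm{BC}=\mathbb E_Qe^{u_*/2}\ge e^{\mathbb E_Qu_*/2}\ge e^{-S^{3/2}/2}\ge e^{-S^2}.\qquad∎$$

### B Proof of Lemma 4.3

Write $\tau=\tau_*+(a,-y)$, so that $z=ax+y$. The coordinates $(a,y)$ are orthonormal, and the iteration starts at $(2,y_0)$. We show that $a_t>1$ for $cK$ steps. NGD is unchanged if the gradient is divided by $m_0$. By (2.2), the rescaled gradient is
$$G_a=\frac1{m_0}\int x\,\phi(u_*,z)\,dm,\qquad G_y=\frac1{m_0}\int\phi(u_*,z)\,dm.$$
Set $\zeta:=400/K$ and $\gamma:=1/(112e^8)$. Since $K\ge R^2$, we can make $\zeta$ smaller than any given absolute constant by taking $R$ large.

**Gradient estimates.** Consider the box $\mathcal B=\{1\le a\le3,\ |y|\le1\}$, on which $|z|\le4$. By (2.3) and $m_1+m_2\le7m_0/K$,
$$|G_a|\le\zeta,\qquad|G_y-\phi(0,y)|\le\zeta .$$
Also $\phi(0,y)/y\in[1-e^{-1},e-1]$ for $0<|y|\le1$. Therefore
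$$G_y/y\in[1/2,2]\qquad\text{whenever }|y|\ge10\zeta. \tag{B.1}$$
Every point other than the pin has $|x|\ge1/R$. If $|y|\le1/(2R)$, such a point has $z/x\in[1/2,7/2]$ and $\phi/z\in[e^{-4},e^4]$. Consequently,
$$\text{on }\mathcal B\cap\{|y|\le1/(2R)\},\ G_a\text{ is positive and varies by a factor of at most }7e^8=\frac1{16\gamma}. \tag{B.2}$$

If $\eta\le\zeta/\gamma^2$, covering distance $1$ already takes at least $\gamma^2/\zeta\ge cK$ steps. Assume from now on that $\eta>\zeta/\gamma^2$, and put $r_t=|y_t|/\eta$. Whenever iterate $t$ lies in $\mathcal B$ and $r_t\ge\gamma$, (B.1) applies and gives
$$|a_{t+1}-a_t|\le\frac{2\zeta}{r_t},\qquad y_{t+1}=y_t-\eta(1-\xi_t)\operatorname{sign}(y_t), \tag{B.3}$$
where, with the gradient evaluated at iterate $t$,
$$0\le\xi_t:=1-\Bigl(1+\frac{G_a^2}{G_y^2}\Bigr)^{-1/2}\le\frac{2\zeta^2}{\eta^2r_t^2}\le\frac{2\gamma^4}{r_t^2}. \tag{B.4}$$

**Descent into the valley.** Let $j=\lfloor r_0\rfloor$. Since $\eta\le1$, the fractional part $r_0-j$ lies in $[5\gamma,1-5\gamma]$ with probability at least $1-20\gamma>0.9$. We work on this event.

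For $t<j$, induction using (B.3) shows that iterate $t$ lies in $\mathcal B$, that $y_t>0$, that $r_t\ge j-t$, and that $r_{t+1}=r_t-1+\xi_t$. Indeed $j\le1/\zeta$, so the total movement of $a$ during these steps is at most
$$\sum_{t<j}\frac{2\zeta}{j-t}\le2\zeta\bigl(1+\log(1/\zeta)\bigr)\le\frac12 .$$
By (B.4), $\sum_{t<j}\xi_t\le4\gamma^4\le\gamma$. It follows that $r_j\in[5\gamma,1-4\gamma]$ and $r_{j+1}=1-\xi_j-r_j\ge3\gamma$.

**Oscillation.** Let $t_0=\lfloor\gamma^3/(3200\zeta)\rfloor$. We claim that, for $j\le t\le j+t_0$,
$$r_t\ge\gamma,\qquad r_{t+1}\ge\gamma,\qquad r_t+r_{t+1}=1-\xi_t. \tag{B.5}$$
As long as this holds, $|y|\le\eta\le1$, and $a$ has moved by at most $2\zeta(t_0+2)/\gamma<1/2$ since time $j$. Thus the iterates remain in $\mathcal B$ with $a>1$, and the claim proves the lemma.

We have shown (B.5) for $t=j$. Suppose it holds up to time $t$. By (B.3),
$$r_{t+2}=|1-\xi_{t+1}-r_{t+1}|=|r_t+\xi_t-\xi_{t+1}|.$$
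It therefore suffices to show that $r_t+\xi_t-\xi_{t+1}\ge\gamma$. This is immediate when $r_t\ge2\gamma$, because $\xi_{t+1}\le2\gamma^2\le\gamma$. We distinguish two ranges of step sizes.

*Case $\eta>1/(2R)$.* By (B.4) and $R^2\zeta\le400$, each $\xi_s$ with $j\le s\le t$ is at most $3200\zeta/\gamma^2$. Iterating $r_{s+2}\ge r_s-\xi_{s+1}$ gives
$$r_t\ge3\gamma-3200\,t_0\zeta/\gamma^2\ge2\gamma.$$

*Case $\eta\le1/(2R)$.* We may assume $r_t<2\gamma$, so that $r_{t+1}\ge1/2$. By (B.1), $|G_y|\le4\gamma\eta$ at time $t$, and $|G_y|\ge\eta/4$ at time $t+1$. Thus $|G_y|$ grows by a factor of at least $1/(16\gamma)$. Both iterates have $|y|\le1/(2R)$, so by (B.2), $G_a$ grows by at most the same factor. Hence $|G_a/G_y|$ does not increase, and $\xi_{t+1}\le\xi_t$. We conclude that $r_t+\xi_t-\xi_{t+1}\ge r_t\ge\gamma$.

This completes the induction. ∎
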